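# THE TOPOLOGY OF VERTEX SIGNALS THAT SHARE A QUADRATIC READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratic readout $\mathbf q(X)=(X^TX,X^TMX)$ summarises a vertex signal $X\in\mathbb R^{n\times d}$ on a graph with adjacency or Laplacian matrix $M$. With fewer channels than vertices, its fibres are in general larger than the orbits of the symmetries of $M$. We ask what spaces they are. For every symmetric $M$, we show that each fibre, singular or not, is carried by an ambient diffeomorphism onto an explicit model. The model depends only on how the Ritz values of $X$ are ordered among the eigenvalues of $M$. When no Ritz value is an eigenvalue, it is a product of two flagged Stiefel manifolds. We also count the connected components of every fibre. After a linear readout such as $\mathbf 1^TX$ is appended, the generic fibre for simple spectrum is again such a product, times a power of a sphere. The same argument gives the diffeomorphism type of the space of maximal real linear subspaces on any smooth intersection of two real quadrics whose pencil has a real singular member.

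## 1 INTRODUCTION

A graph neural network that ends in a readout $R$ gives the same prediction on all vertex signals in a fibre $R^{-1}(R(X))$. Anonymous (2027) studies these fibres for

$$\mathbf s_C(X)=X^TC,\qquad \mathbf g(X)=X^TX,\qquad \mathbf q(X)=(X^TX,X^TMX),$$

where $C\in\mathbb R^{n\times c}$ and $M\in\mathrm{Sym}_n$ are fixed. That paper identifies a fibre whenever it is a group orbit. The fibres of $\mathbf g$ and $(\mathbf s_C,\mathbf g)$ are Stiefel manifolds, and for $d\ge n$ the generic fibre of $\mathbf q$ is a product of orthogonal groups. For $d<n$ and simple spectrum, it obtains only the generic dimension $d(n-d-1)$.

We ask what takes the place of the Stiefel manifold when $d<n$. Table 1 shows that no single manifold does: different open sets of signals on one graph have different fibres.

**Table 1:** Four fibres of $\mathbf q$ for $n=6$, $d=2$ and simple spectrum. Each has dimension 6 and occurs on an open set of signals. Here $p_i$ counts the eigenvalues of $M$ below the $i$-th Ritz value.

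| $(p_1,p_2)$ | Fibre | Components |
|---|---|---|
| $(1,2)$ | $S^0\times S^0\times S^3\times S^3$ | 4 |
| $(2,2)$ | $O(2)\times S^2\times S^3$ | 2 |
| $(2,3)$ | $S^1\times S^1\times S^2\times S^2$ | 1 |
| $(3,3)$ | $\mathbb{RP}^3\times\mathbb{RP}^3$ | 1 |

All four come from one formula. The *Ritz values* $\mu_1\le\dots\le\mu_d$ of a rank $d$ signal are the roots of $\det(X^TMX-tX^TX)$, so they can be computed from the readout. Let $\mathcal V(p_1,\dots,p_d)$ be the manifold of orthonormal frames whose $i$-th vector lies in $\mathbb R^{p_i}$. If no Ritz value is an eigenvalue of $M$, we prove that

$$\mathbf q^{-1}(\mathbf q(X))\;\cong\;\mathcal V(p_1,\dots,p_d)\times\mathcal V(n-p_d,\dots,n-p_1).\tag{1}$$

The first factor comes from the frequencies below each Ritz value and the second from those above it. The equations of the fibre couple these two sets of frequencies. We remove the coupling by moving the eigenvalues infinitely far apart, and we construct a flow that carries the fibre along.

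**Contributions.**

- We give a normal form for every fibre of $\mathbf q$, with no assumption on $M$ or $X$ (Theorem 3.1).
- We deduce (1) and the mod 2 Betti numbers (Theorem 3.2). Exponentially many homotopy types can occur on one graph (Corollary 3.1).
- We count the connected components of every fibre of $\mathbf q$ (Theorem 3.3).
- We identify the generic fibres of $(\mathbf s_C,\mathbf q)$ (Theorem 3.5), and the manifolds of maximal real linear subspaces on intersections of two quadrics (Theorem 3.4 and Corollary 3.2).

### RELATED WORK

**Compressions of symmetric matrices.** Cauchy's interlacing inequalities and their converse (Fan & Pall, 1957) decide when a level set of $\mathbf q$ is nonempty. If one prescribes the spectra of a complete chain of nested compressions, one obtains a Gelfand–Zeitlin fibre. These fibres are iterated bundles built from spheres (Cho et al., 2019; see also Bouloc et al., 2018). We prescribe a single compression of arbitrary codimension and leave the intermediate spectra free. Connectivity has been studied for other quadratic constraints on frames (Needham & Shonkwiler, 2018; Mare, 2023) and on network weights (Nurisso et al., 2026).

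**Linear spaces on two quadrics.** Section 3.3 identifies our fibres with sets of real $(d-1)$-planes on an intersection of two quadrics in $\mathbb P^{2d+r-1}$. The closest earlier results are in this language.

- For $d=1$ the topology is known (López de Medrano, 1989; Gómez Gutiérrez & López de Medrano, 2014; Krasnov, 2018).
- For $r=1$ there are $4^d$ complex planes. For $r=2$ they form a torsor under a Jacobian, so the real ones form a union of tori (Reid, 1972; Wang, 2018). Krasnov (2010) studies real lines on threefolds.
- For $r=3,4$ the complex varieties are moduli spaces of rank two parabolic or vector bundles (Casagrande, 2015; Desale & Ramanan, 1976). Liu & Schaffhauser (2013) compute mod 2 Betti numbers of moduli spaces of real vector bundles.
- In every dimension, the signatures in the pencil determine the isotopy class of the intersection and the dimensions of its real linear subspaces (Krasnov, 2018; Hassett et al., 2021). Ji & Suzuki (2024) describe the varieties of planes birationally, and for $r=3$ they relate rationality to connectedness of the real locus.

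To our knowledge, the diffeomorphism type for general $d$ and $r$ has not been determined before, nor has a normal form been given for the singular fibres.

**Methods.** Separating coefficients into different scales is the idea behind patchworking (Viro, 2001). Trivialising a family by solving for a time-dependent vector field is the method of Moser (1965). Our part is a choice of coordinates in which that vector field stays smooth at singular points and in the limit.

## 2 Staircases and Flagged Stiefel Manifolds

Let $\lambda_1\le\dots\le\lambda_n$ and $\mu_1\le\dots\le\mu_d$ be real numbers. Put $\Lambda=\operatorname{diag}\lambda$, $B=\operatorname{diag}\mu$ and

$$\mathcal F(\lambda,\mu)=\{W\in\mathbb R^{n\times d}: W^TW=I,\ W^T\Lambda W=B\}.$$

**Lemma 2.1.** *Let $\lambda$ be the spectrum of $M$, and let $\mu$ be the spectrum of its compression to $\operatorname{col}(X)$. Then $\mathbf q^{-1}(\mathbf q(X))$ is linearly isomorphic to $\mathcal F(\lambda,\mu)$.*

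*Proof.* Write $M=O\Lambda O^T$ with $O$ orthogonal. Choose $A$ so that the columns of $XA$ are an orthonormal eigenbasis of the compression. Every $Y$ in the fibre has $\ker Y=\ker X^TX=\ker X$, and this space is complementary to $\operatorname{col}(A)$. Hence $Y\mapsto O^TYA$ is the required bijection. □

From now on we may therefore take $d=\operatorname{rank}X\le n$. We write $r=n-d$.

**Notation 2.1.** Let $t_1<\dots<t_\ell$ be the distinct numbers occurring in $\lambda$ or $\mu$. Row $k$ of an $n\times d$ matrix has *level* $j$ if $\lambda_k=t_j$, and column $i$ has level $j$ if $\mu_i=t_j$. Let level $j$ have $m_j$ rows and $e_j$ columns. It is *tied* if both numbers are positive. The *heights* are

$$h_j=\sum_{j'\le j}(m_{j'}-e_{j'}),\qquad\text{so that } h_0=0,\ h_\ell=r.$$

**Definition 2.1.** *For $Z\in\mathbb R^{n\times d}$, let $Z_\le$ keep the entries $Z_{ki}$ with $\lambda_k\le\mu_i$ and replace the others by zero. Define $Z_\ge$ likewise. The* staircase variety *is*

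$$\mathcal S(\lambda,\mu)=\{Z: Z_\le^TZ_\le=I,\ Z_\ge^TZ_\ge=I\}.$$

This set depends only on the sequence $(m_j,e_j)$. The two matrices $Z_\le$ and $Z_\ge$ share one $m_j\times e_j$ block at each tied level and no other entries.

**Definition 2.2.** *For integers $0\le p_1\le\dots\le p_d$, the* flagged Stiefel manifold *$\mathcal V(p)$ consists of the orthonormal tuples $(v_1,\dots,v_d)$ with $v_i\in\mathbb R^{p_i}$. Here $\mathbb R^0\subset\mathbb R^1\subset\cdots$ is the coordinate flag. For $d=0$ it is a point.*

A constant sequence gives an ordinary Stiefel manifold. In general $\mathcal V(p)$ is a finite cover of the real locus of a partition variety of Ding (1997).

**Lemma 2.2.** *The manifold $\mathcal V(p)$ is nonempty if and only if $p_i\ge i$ for all $i$. It is then an iterated bundle of the spheres $S^{p_i-i}$, and its mod 2 Poincaré polynomial is $\prod_i(1+x^{p_i-i})$.*

*Proof.* The vector $v_i$ ranges over the unit sphere of $E=\mathbb R^{p_i}\cap\{v_1,\dots,v_{i-1}\}^\perp$, which has dimension $p_i-i+1$. As a vector bundle over the earlier choices, $E\oplus\mathbb R^{i-1}$ is trivial. So the top Stiefel–Whitney class of $E$ vanishes, and the Gysin sequence multiplies the Poincaré polynomial by $1+x^{p_i-i}$. □

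## 3 The Topology of Readout Fibres

### 3.1 The Normal Form

**Theorem 3.1.** *For all $\lambda$ and $\mu$, there is a diffeomorphism of $\mathbb R^{n\times d}$ that carries $\mathcal F(\lambda,\mu)$ onto $\mathcal S(\lambda,\mu)$.*

The idea is as follows. After a shift that makes $\lambda$ and $\mu$ positive, the equations say that both $W$ and $\Lambda^{1/2}WB^{-1/2}$ have orthonormal columns. Raise all the $\lambda_k$ and $\mu_i$ to a large power. Each entry with $\lambda_k\ne\mu_i$ then becomes negligible in one of the two matrices, and in the limit we obtain $Z_\le$ and $Z_\ge$. Section A.1 proves that the whole deformation, including its limit, is induced by a smooth flow.

If $\mu=\lambda$, then $Z_\le$ and $Z_\ge$ are orthogonal and block triangular, hence block diagonal. We recover the fibre $\prod_jO(m_j)$ found by Anonymous (2027, Proposition 3.5). At the opposite extreme there are no ties.

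**Theorem 3.2.** *Suppose no level is tied. Put*

$$p_i=\#\{k:\lambda_k<\mu_i\},\qquad p^*=(n-p_d,\dots,n-p_1),\qquad a_i=p_i-i.\tag{2}$$

*Then $\mathcal F(\lambda,\mu)$ is diffeomorphic to $\mathcal V(p)\times\mathcal V(p^*)$. It is nonempty exactly when $0\le a_i\le r-1$ for all $i$. Its mod 2 Poincaré polynomial is then*

$$\prod_{i=1}^d(1+x^{a_i})(1+x^{r-1-a_i}).\tag{3}$$

*Proof.* The matrices $Z_\le$ and $Z_\ge$ involve disjoint sets of entries. The first ranges over $\mathcal V(p)$. With its rows and columns reversed, the second ranges over $\mathcal V(p^*)$, where column $i$ contributes a sphere of dimension $n-p_i-(d+1-i)=r-1-a_i$. Apply Theorem 3.1 and Lemma 2.2. □

In this untied case, the columns of level $j$ have

$$a_i=h_{j-1}-1,\ h_{j-1}-2,\ \dots,\ h_j.\tag{4}$$

The nonemptiness condition is therefore equivalent to $0\le h_j\le r$ for all $j$. It is also equivalent to the interlacing condition $\lambda_i<\mu_i<\lambda_{i+r}$.

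Theorem 3.2 applies to generic signals whenever every eigenvalue of $M$ has multiplicity at most $r$. Indeed, $M-\lambda_kI$ then has rank at least $d$, so $\det X^T(M-\lambda_kI)X$ is a nonzero polynomial in $X$. All these fibres have total mod 2 Betti number $4^d$, but the individual Betti numbers vary.

**Corollary 3.1.** *Let $M$ have simple spectrum and let $1\le d<n$. The fibres through untied signals of rank $d$ have exactly*

$$\binom{d+\lceil r/2\rceil-1}{d}$$

*different mod 2 Poincaré polynomials. Each occurs on a nonempty open set of signals.*

*Proof.* A product of factors $1+x^a$ determines its exponents: the constant term counts the zero exponents, and the others can be removed in increasing order. Thus (3) determines, and is determined by, the multiset of the $d$ numbers $\min(a_i,r-1-a_i)$. These lie in $\{0,\dots,\lceil r/2\rceil-1\}$. Given any $a_1\le\dots\le a_d$ in that range, choose $\mu_i\in(\lambda_{i+a_i},\lambda_{i+a_i+1})$. Theorem 3.2 provides a signal with these Ritz values, and the inequalities persist for nearby signals. □

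For $n=20$ and $d=10$ this gives at least 1001 homotopy types, all of dimension 90. For $d=\lfloor n/2\rfloor$ the number grows exponentially in $n$.

### 3.2 Connected Components

With ties the fibre can be singular. For $n=3$, $d=1$ and $\lambda_1<\mu_1=\lambda_2<\lambda_3$, it is a pair of crossing great circles. The number of components still has a simple formula.

**Theorem 3.3.** *Let $r\ge1$ and suppose $\mathcal F(\lambda,\mu)$ is nonempty. Then it has exactly $2^\nu$ connected components, where*

$$\nu=\#\{j:1\le j\le\ell-1,\ h_j\in\{0,r\}\}.$$

The proof is in Section A.2. It shows that the signs of $\nu$ minors of $Z_\le$ and $Z_\ge$ label the components. The case $r=0$ is the product $\prod_jO(m_j)$ above.

For simple spectrum, the generic fibre consists of $4^d$ points when $d=n-1$ and has $2^d$ components when $d=n-2$. When $d\le n-3$, each of the counts $1,2,4,\dots,2^d$ occurs on an open set of signals: take $a=(0,\dots,0,1,\dots,1)$ in (3).

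### 3.3 Linear Readouts and Pencils of Quadrics

Fixing $X^TC$ as well introduces linear terms into the remaining equations. We handle them by passing to the graph of $X$ as a linear map.

Let $\alpha,\beta$ be quadratic forms on $\mathbb R^{2d+r}$, identified with their symmetric matrices. Suppose that $\alpha$ has $d+r$ positive and $d$ negative squares. Let $\mathcal I(\alpha,\beta)$ be the set of $d$-dimensional subspaces on which both forms vanish.

Call the pair *simple* if $\alpha^{-1}\beta$ has distinct complex eigenvalues. Its eigenvectors are then mutually orthogonal for both forms. Normalising them gives real coordinates $z_k,y_i$ and complex coordinates $\zeta_s$ in which

$$\alpha=\sum_kz_k^2-\sum_iy_i^2+\sum_{s=1}^\kappa\operatorname{Re}\zeta_s^2,\qquad
\beta=\sum_k\lambda_kz_k^2-\sum_i\mu_iy_i^2+\sum_{s=1}^\kappa\operatorname{Re}(\omega_s\zeta_s^2).\tag{5}$$

Here the $\omega_s$ are the eigenvalues in the upper half-plane. The increasing lists $\lambda$ and $\mu$ have lengths $d+r-\kappa$ and $d-\kappa$. Define $p$ and $p^*$ from these lists by (2), with their lengths in place of $n$ and $d$.

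When $\kappa=0$, the elements of $\mathcal I(\alpha,\beta)$ are the graphs $z=Wy$ with $W\in\mathcal F(\lambda,\mu)$. Each pair of nonreal eigenvalues turns out to add one sphere as a direct factor.

**Theorem 3.4.** *If $(\alpha,\beta)$ is simple and $r\ge1$, there is a diffeomorphism*

$$\mathcal I(\alpha,\beta)\cong\mathcal V(p)\times\mathcal V(p^*)\times(S^{r-1})^\kappa.\tag{6}$$

To apply this to a signal $X$, consider the space $\mathcal H=\{(y,z)\in\mathbb R^d\times\mathbb R^n:C^Tz=C^TXy\}$ with the forms

$$\alpha_X=|z|^2-y^TX^TXy,\qquad\beta_X=z^TMz-y^TX^TMXy.$$

These data depend on $X$ only through its readout $(\mathbf s_C,\mathbf q)(X)$.

**Theorem 3.5.** *Let $C$ have rank $c$, and now put $r=n-c-d$. Suppose that $r\ge1$ and that each eigenspace of $M$ meets $\ker C^T$ in dimension at most $r$, as happens for simple spectrum. Then, for $X$ in an open dense set, the fibre of $(\mathbf s_C,\mathbf q)$ through $X$ is diffeomorphic to the product (6). The data $p,\kappa$ are those of any simple pair $(\alpha_X,\beta)$ with $\beta$ equal or sufficiently close to $\beta_X$.*

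Both theorems are proved in Section A.3. The signature condition in Theorem 3.4 costs nothing if one is interested in the largest real subspaces.

**Corollary 3.2.** *Let $Y\subset\mathbb P^{N-1}$ be a smooth complete intersection of two real quadrics. Suppose that $Y$ has a real point and that its pencil has a real singular member; the latter is automatic for odd $N$. Among the nondegenerate real forms of the pencil, let $\alpha$ have the least number $d$ of negative squares. Let $\beta$ be a second generator and put $r=N-2d$. Then the real linear subspaces of $Y$ of largest dimension are $(d-1)$-planes, and they form the manifold (6).*

*Proof.* Smoothness implies that $\det(\beta-t\alpha)$ has $N$ distinct roots (Reid, 1972, Proposition 2.1), so (5) applies. Let $t$ lie in the gap between real roots that has height $h_j$. Then $\beta-t\alpha$ has $d+h_j$ negative squares, and $t\alpha-\beta$ has $d+r-h_j$. Minimality of $d$ gives $0\le h_j\le r$. A real root changes the height, so $r\ge1$. Thus Theorem 3.4 applies and (6) is nonempty. Finally, $\alpha$ vanishes on no real subspace of dimension above $d$. □

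**Example 3.1.** Let $Y\subset\mathbb P^6$ contain real lines but no real plane, so that $d=2$ and $r=3$. Listing the possible $p$ and $\kappa$ shows that its real lines form one of seven manifolds:

$$S^2\times S^2,\quad S^2\times T^2,\quad T^4,\quad 2(S^2\times S^2),\quad 4(S^2\times S^2),\quad 2(S^2\times T^2),\quad 2(S^1\times\mathbb{RP}^3).$$

Here $T^k$ is the $k$-torus, and a coefficient denotes disjoint copies. Four of the seven are disconnected. This agrees with Ji & Suzuki (2024, Theorem 1.5 and Corollary 1.6), who find exactly four isotopy classes whose variety of lines is unirational but not rational over $\mathbb R$.

## 4 Discussion

The fibre of the Gram readout is a single Stiefel manifold, determined by the rank of the signal. Adding $X^TMX$ replaces it, in the absence of ties, by two flagged Stiefel manifolds. The role of the rank is taken over by the order of the Ritz values within the spectrum.

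**Implications for GNN design.** Local identifiability does not settle how many signals are confused. For simple spectrum, the generic count is $4^{n-1}$ at $d=n-1$ and falls to $2^n$ with one more channel. For narrower layers, a continuous search that holds the readout fixed can reach only one of the $2^\nu$ components. Once the spectrum of $M$ is known, $\nu$ follows from a $d\times d$ eigenvalue problem for the readout.

**Assumptions and limitations.** The graph is fixed throughout. Our diffeomorphisms do not preserve distances, so they give no bounds on conditioning. Different sequences $p$ can give diffeomorphic products, and we do not classify these coincidences. For $(\mathbf s_C,\mathbf q)$ we treat generic fibres only. Corollary 3.2 omits pencils with no real singular member, and it does not describe real subspaces of less than maximal dimension.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been checked by a proof assistant.

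## REFERENCES

Anonymous. The identifiability of vertex signals on graphs under quadratic readouts. Submitted to *ICLR*, 2027.

D. Bouloc, E. Miranda, and N. T. Zung. Singular fibers of the Gelfand–Cetlin system on $\mathfrak u(n)^*$. arXiv:1803.08332, 2018.

C. Casagrande. Rank 2 quasiparabolic vector bundles on $\mathbb P^1$ and the variety of linear subspaces contained in two odd-dimensional quadrics. *Math. Z.*, 280, 2015.

Y. Cho, Y. Kim, and Y.-G. Oh. Lagrangian fibers of Gelfand–Cetlin systems. arXiv:1911.04132, 2019.

U. V. Desale and S. Ramanan. Classification of vector bundles of rank 2 on hyperelliptic curves. *Invent. Math.*, 38, 1976.

K. Ding. Rook placements and cellular decomposition of partition varieties. *Discrete Math.*, 170, 1997.

C. Ehresmann. Les connexions infinitésimales dans un espace fibré différentiable. In *Colloque de topologie (Bruxelles, 1950)*, 1951.

K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.*, 9:298–304, 1957.

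V. Gómez Gutiérrez and S. López de Medrano. Topology of the intersections of quadrics II. *Bol. Soc. Mat. Mex.*, 20, 2014.

B. Hassett, J. Kollár, and Y. Tschinkel. Rationality of even-dimensional intersections of two real quadrics. arXiv:2101.08931, 2021.

L. Ji and F. Suzuki. Arithmetic and birational properties of linear spaces on intersections of two quadrics. arXiv:2402.18857, 2024.

V. A. Krasnov. Real three-dimensional biquadrics. *Izv. Math.*, 74(4):781–804, 2010.

V. A. Krasnov. On intersections of two real quadrics. *Izv. Math.*, 82(1):91–139, 2018.

C.-C. M. Liu and F. Schaffhauser. The Yang–Mills equations over Klein surfaces. *J. Topol.*, 6, 2013.

S. López de Medrano. Topology of the intersection of quadrics in $\mathbb R^n$. In *Algebraic Topology*, Lecture Notes in Math. 1370, 1989.

A.-L. Mare. Connectivity properties of the Schur–Horn map for real Grassmannians. arXiv:2309.11596, 2023.

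J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120:286–294, 1965.

T. Needham and C. Shonkwiler. Symplectic geometry and connectivity of spaces of frames. arXiv:1804.05899, 2018.

M. Nurisso, P. Leroy, G. Petri, and F. Vaccarino. Topology and geometry of the learning space of ReLU networks: connectivity and singularities. arXiv:2602.00693, 2026.

M. Reid. *The complete intersection of two or more quadrics*. PhD thesis, Cambridge, 1972.

O. Viro. Dequantization of real algebraic geometry on logarithmic paper. In *European Congress of Mathematics (Barcelona, 2000)*, 2001.

X. Wang. Maximal linear spaces contained in the base loci of pencils of quadrics. *Algebr. Geom.*, 5, 2018.

## A Mathematical Proofs

### A.1 Separating the Scales

**Proof of Theorem 3.1.** Adding one constant to all the $\lambda_k$ and $\mu_i$ changes neither $\mathcal F$ nor $\mathcal S$. We may therefore assume that they are positive.

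*Step 1: weights.* For distinct $a,b>0$, put

$$\rho_\tau(a,b)=\left(\frac{\min(a,b)}{\max(a,b)}\right)^{1/(2\tau)}\quad(0<\tau\le1),\qquad\rho_0(a,b)=0.$$

This is a $C^\infty$ function of $\tau\in[0,1]$ with values in $[0,1)$. Writing $\rho=\rho_\tau(a,b)$, define

$$(u_\tau,v_\tau)(a,b)=\begin{cases}(1,\rho)/\sqrt{1-\rho^2}&a<b,\\(1,1)&a=b,\\(\rho,1)/\sqrt{1-\rho^2}&a>b.\end{cases}$$

Let $L_\tau(a,b)\subset\mathbb R^2$ be the line spanned by this vector. For $\tau>0$ its slope is $(a/b)^{1/(2\tau)}$. We use two properties:

$$v_\tau(a,b)^2-u_\tau(a,b)^2=\operatorname{sign}(a-b),\tag{7}$$

$$L_\tau(a,b)\cdot L_\tau(b,b')\subseteq L_\tau(a,b'),\tag{8}$$

where the product is coordinatewise. Property (7) is immediate. Property (8) holds for $\tau>0$ because slopes multiply, and for $\tau=0$ by continuity.

*Step 2: the family.* Define $U=U_\tau(Z)$ and $V=V_\tau(Z)$ by

$$U_{ki}=u_\tau(\lambda_k,\mu_i)Z_{ki},\qquad V_{ki}=v_\tau(\lambda_k,\mu_i)Z_{ki},$$

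and let $\mathcal F_\tau=\{Z:U^TU=V^TV=I\}$. Then $\mathcal F_0=\mathcal S(\lambda,\mu)$. At $\tau=1$ we have $V=\Lambda^{1/2}UB^{-1/2}$, so the linear automorphism $U_1$ carries $\mathcal F_1$ onto $\mathcal F(\lambda,\mu)$. Since $u_\tau^2+v_\tau^2\ge1$, every $\mathcal F_\tau$ lies in the ball $\|Z\|_F^2\le2d$.

*Step 3: the vector field.* For arbitrary $Z$, let $P=\partial_\tau(U^TU)$ and $Q=\partial_\tau(V^TV)$, with $Z$ held fixed. If $\mu_i=\mu_l$, then (7) gives

$$(V^TV-U^TU)_{il}=\sum_k\operatorname{sign}(\lambda_k-\mu_i)Z_{ki}Z_{kl}.$$

This does not depend on $\tau$, so $P_{il}=Q_{il}$ whenever $\mu_i=\mu_l$.

Define $d\times d$ matrices $\Gamma$ and $\Delta$ as follows. If $\mu_i=\mu_l$, put $\Gamma_{il}=\Delta_{il}=P_{il}/2$. If $\mu_i<\mu_l$, put $\rho=\rho_\tau(\mu_i,\mu_l)$ and

$$\Gamma_{il}=\frac{P_{il}-\rho Q_{il}}{1-\rho^2},\qquad\Delta_{il}=\rho\,\Gamma_{il},\qquad\Delta_{li}=\frac{Q_{il}-\rho P_{il}}{1-\rho^2},\qquad\Gamma_{li}=\rho\,\Delta_{li}.$$

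These matrices are smooth in $(\tau,Z)$ and satisfy

$$\Gamma+\Gamma^T=P,\qquad\Delta+\Delta^T=Q,\qquad(\Gamma_{il},\Delta_{il})\in L_\tau(\mu_i,\mu_l)\ \text{ for all } i,l.$$

By (8), the pair $((U\Gamma)_{kl},(V\Delta)_{kl})$ lies on $L_\tau(\lambda_k,\mu_l)$. Hence there is a unique matrix $H=H(\tau,Z)$ with

$$U_\tau(H)=U\Gamma,\qquad V_\tau(H)=V\Delta.$$

It is smooth on $[0,1]\times\mathbb R^{n\times d}$, because the vectors $(u_\tau,v_\tau)$ are smooth and never zero.

*Step 4: the flow.* Along a solution of $dZ/d\tau=-H(\tau,Z)$, the matrix $D=U^TU-I$ satisfies

$$\frac{dD}{d\tau}=P-\Gamma^TU^TU-U^TU\Gamma=-\Gamma^TD-D\Gamma.$$

The matrix $V^TV-I$ satisfies the same equation with $\Delta$ in place of $\Gamma$. Both equations are linear and homogeneous. So a solution that lies in $\mathcal F_\tau$ at one time does so at all times for which it is defined.

Multiply $H$ by a smooth compactly supported function of $Z$ that equals 1 on $\|Z\|_F^2\le2d+1$. The resulting flow exists on all of $[0,1]$, and by Step 2 the cutoff does not affect solutions that meet the family. Its time-one map is a diffeomorphism of $\mathbb R^{n\times d}$ carrying $\mathcal F_0$ onto $\mathcal F_1$. Composing it with $U_1$ and inverting proves the theorem. □

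### A.2 Counting Components

**Proof of Theorem 3.3.** By Theorem 3.1 we may work in $\mathcal S=\mathcal S(\lambda,\mu)$. The columns of $Z_\le$ of level at most $j$ are orthonormal and supported on rows of level at most $j$. Thus $h_j\ge0$. The same argument for $Z_\ge$ gives $h_j\le r$. Put

$$J=\{j\in[1,\ell]:h_j=0\},\qquad J^*=\{j\in[1,\ell]:h_{j-1}=r\}.$$

Since $r\ge1$, we have $|J|+|J^*|=\nu$. Call a level *pinned* if $m_j=e_j$ and $h_j\in\{0,r\}$. A pinned level belongs to exactly one of $J$ and $J^*$.

Let $K_j$ be the shared block at a tied level $j$. Call $Z\in\mathcal S$ *reduced* if every $K_j$ is rectangular diagonal with diagonal entries 1, except that the first entry may be $-1$ at a pinned level.

*Step 1: every point can be joined to a reduced one.* We treat one tied level $j$ at a time, without changing the other shared blocks.

The connected group $SO(m_j)\times SO(e_j)$ acts on the rows and columns of level $j$ and preserves $\mathcal S$. By the singular value decomposition, we can use it to make $K_j$ diagonal with entries $\cos\phi_s$. Here $\phi_s\in[0,\pi/2]$, except that $\phi_1\in[0,\pi]$ when $m_j=e_j$.

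Let $x_s$ and $y_s$ be the parts of the $s$-th column of level $j$ that lie in rows of lower and higher level respectively. The $x_s$ are mutually orthogonal, and so are the $y_s$. For $s\le\min(m_j,e_j)$ both have length $\sin\phi_s$. Orthogonality to the lower-level columns of $Z_\le$ confines the $x_s$ to a space $E$ of dimension $h_{j-1}$. In the same way, the higher-level columns of $Z_\ge$ confine the $y_s$ to a space $E^*$ of dimension $r-h_j$.

Decrease each angle $\phi_s\in(0,\pi)$ to zero, rescaling $x_s$ and $y_s$ to have length $\sin\phi_s$. If the angle $\phi_1=\pi$ remains, then $m_j=e_j$ and all the $x_s$ and $y_s$ now vanish. Unless the level is pinned, both $E$ and $E^*$ are nonzero. In that case choose unit vectors $x\in E$ and $y\in E^*$, and decrease $\phi_1$ to zero with $x_1=x\sin\phi_1$ and $y_1=y\sin\phi_1$.

We must also move the other columns. During these motions, the columns of $Z_\le$ of level at most $j$ stay orthonormal. By path lifting from the Stiefel manifold to the orthogonal group, their motion is induced by a path of orthogonal transformations of the rows of level at most $j$, starting at the identity. Apply this path to all of $Z_\le$. It fixes the columns of level below $j$ and the rows of level above $j$, so it fixes every other shared block. Do the same for $Z_\ge$, using the rows of level at least $j$. The two matrices agree on all shared blocks throughout, and so define a path in $\mathcal S$.

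*Step 2: there are at most $2^\nu$ components.* In a matrix with orthonormal columns, an entry $\pm1$ is the only nonzero entry in its row and its column. Delete the rows and columns through the diagonal entries of the blocks $K_j$. This identifies the set of reduced points with

$$\{\pm1\}^{\{\text{pinned levels}\}}\times\mathcal S(\lambda',\mu'),$$

where $\lambda',\mu'$ arise by cancelling common terms. The new lists have no ties, and cancelling does not change the heights.

An unpinned level in $J$ or $J^*$ has $h_{j-1}>h_j$, so it retains a column. By (4), the product (3) for $\lambda',\mu'$ has one zero exponent for each unpinned member of $J$, one for each unpinned member of $J^*$, and no others. The reduced set therefore has $2^\nu$ components. By Step 1, $\mathcal S$ has at most that many.

*Step 3: there are at least $2^\nu$ components.* For $j\in J$, the submatrix of $Z_\le$ on the rows and columns of level at most $j$ is square and orthogonal. Let $\sigma_j$ be its determinant. For $j\in J^*$, define $\sigma_j^*$ in the same way from $Z_\ge$ and the levels at least $j$. These are $\nu$ continuous functions $\mathcal S\to\{\pm1\}$. We show that reduced points realise every choice of their values.

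Put $\sigma_0=\sigma^*_{\ell+1}=1$. At a pinned level, block triangularity gives

$$\sigma_j=\sigma_{j-1}\det K_j\quad(j\in J),\qquad\sigma^*_j=\sigma^*_{j+1}\det K_j\quad(j\in J^*).$$

First choose the free signs $\det K_j$ to give the prescribed ratios. Next, go through the unpinned $j\in J$ in increasing order. Where necessary, negate a retained column of level $j$ in $Z_\le$ only. This corrects $\sigma_j$ without affecting the earlier signs, the shared blocks or $Z_\ge$. Finally, do the same in $Z_\ge$ for the unpinned $j\in J^*$, in decreasing order. All $2^\nu$ patterns occur. □

### A.3 Pencils

We use the fibration theorem of Ehresmann (1951) in the following form. Suppose that a smooth system of equations depends smoothly on parameters, and that all its zero sets lie in one compact set. Then the parameters for which zero is a regular value form an open set. Over a smooth path in that set, the family of zero sets is smoothly trivial. In particular, a vector bundle on the family has isomorphic restrictions at the two ends.

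Choose coordinates in which $\alpha(y,z)=|z|^2-|y|^2$, with $y\in\mathbb R^d$ and $z\in\mathbb R^{d+r}$. A $d$-dimensional subspace on which $\alpha$ vanishes meets $\{y=0\}$ trivially, so it is a graph $z=Wy$. Thus $\mathcal I(\alpha,\beta)$ is the zero set of

$$\Phi(W)=(G^T\alpha G,\ G^T\beta G)\in\mathrm{Sym}_d^2,\qquad G=\begin{pmatrix}I\\W\end{pmatrix}.$$

This set lies in the compact set $\{W^TW=I\}$. The last assertion of the next lemma is classical (Reid, 1972).

**Lemma A.1.** *Let $T=\alpha^{-1}\beta$. If $\mathcal D\Phi$ is not surjective at a zero $W$, then there is a matrix $K\ne0$ with $TK=KT$, $K^2=0$ and $\operatorname{col}K\subseteq\operatorname{col}G$. In particular, zero is a regular value of $\Phi$ for every simple pair.*

*Proof.* Take a nonzero pair $(R,S)\in\mathrm{Sym}_d^2$ orthogonal to the image of $\mathcal D\Phi$. Then

$$\operatorname{tr}\big(H^T(\alpha GR+\beta GS)\big)=0$$

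for all $H$ whose upper $d\times d$ block is zero. The same holds for $H=GA$ with any $A\in\mathbb R^{d\times d}$, because $\Phi(W)=0$. These two kinds of matrices span all $H$. Hence $TGS=-GR$, and so $S\ne0$.

Put $\Theta=GSG^T\ne0$. The matrix $T\Theta=-GRG^T$ is symmetric, so $T\Theta=\Theta T^T$. For $K=\Theta\alpha$ we get $TK=\Theta\beta=KT$. Also $K^2=0$, because $G^T\alpha G=0$. If $T$ has distinct eigenvalues, every matrix commuting with it is diagonalisable over $\mathbb C$, so no such $K$ exists. □

**Proof of Theorem 3.4.** Let $\mathcal N$ be the rank $r$ vector bundle on $\mathcal I(\alpha,\beta)$ with fibre $\operatorname{col}(W)^\perp\subset\mathbb R^{d+r}$. We prove by induction on $\kappa$ that (6) holds and that $\mathcal N$ is trivial.

*The case $\kappa=0$.* The diffeomorphism is Theorem 3.2. For triviality we may assume that the space is nonempty, so that $0\le h_j\le r$. The bundle $\operatorname{col}(U_\tau(Z))^\perp$ is defined on the whole trivial family of Section A.1. It therefore suffices to trivialise $\operatorname{col}(Z_\le)^\perp$ on $\mathcal S$.

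Let $E_j$ be the bundle of vectors that are supported on rows of level at most $j$ and are orthogonal to the columns of $Z_\le$ of level at most $j$. It has rank $h_j$. At a level consisting of rows, $E_j=E_{j-1}\oplus\mathbb R^{m_j}$. At a level consisting of columns, those columns give $E_{j-1}\cong E_j\oplus\mathbb R^{e_j}$. In both cases

$$E_j\oplus\mathbb R^{r-h_j}\cong E_{j-1}\oplus\mathbb R^{r-h_{j-1}}.$$

Hence $\operatorname{col}(Z_\le)^\perp=E_\ell\cong E_0\oplus\mathbb R^r=\mathbb R^r$.

*The inductive step.* Split off one complex coordinate $\zeta=\xi+\mathrm i\eta$ from (5):

$$\alpha=\alpha_0+\xi^2-\eta^2,\qquad\beta=\beta_0+\operatorname{Re}(\omega\zeta^2).$$

The pair $(\alpha_0,\beta_0)$ is simple. It has parameters $d-1$, $r$ and $\kappa-1$, and the same lists $\lambda,\mu$. Write $\mathcal I_0$ and $\mathcal N_0$ for its manifold and bundle, and take coordinates with $\alpha_0=|z|^2-|y|^2$.

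Move $\omega$ through the upper half-plane to $\mathrm i/\varepsilon$, for small $\varepsilon>0$, avoiding the other eigenvalues. By Lemma A.1 and the fibration theorem, this changes neither $\mathcal I$ nor $\mathcal N$ up to isomorphism. Now $\beta=\beta_0-2\xi\eta/\varepsilon$. Write the graph as

$$z=W_0y+w\eta,\qquad\xi=b^Ty+\gamma\eta,\qquad W=\begin{pmatrix}W_0&w\\b^T&\gamma\end{pmatrix},$$

and expand

$$\beta_0(y,W_0y+w\eta)=y^TF(W_0)y+2\eta\,f(W_0,w)^Ty+\eta^2f_0(w).$$

Here $F,f,f_0$ are polynomial and $F$ is symmetric. The equations of $\mathcal I$ become

$$W^TW=I,\qquad F(W_0)=0,\qquad b=\varepsilon f(W_0,w),\qquad2\gamma=\varepsilon f_0(w).$$

This system extends smoothly to $\varepsilon=0$, where it says

$$(b,\gamma)=0,\qquad W_0\in\mathcal I_0,\qquad W_0^Tw=0,\quad|w|^2=1.$$

At such a point, the Jacobian is block triangular in the variables $(b,\gamma)$, $W_0$ and $w$. Its first diagonal block is invertible. The second is surjective by Lemma A.1. The third is $\dot w\mapsto(W_0^T\dot w,2w^T\dot w)$, which is surjective because $[W_0\mid w]$ has orthonormal columns. The fibration theorem therefore lets us set $\varepsilon=0$.

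The zero set at $\varepsilon=0$ is the unit sphere bundle of $\mathcal N_0$. By induction, this is $\mathcal I_0\times S^{r-1}$. On it we have

$$\mathcal N=(\mathcal N_0\cap w^\perp)\oplus\mathbb R\,\partial_\xi,$$

where $\partial_\xi$ is the unit vector along the $\xi$-axis. Sending $\partial_\xi$ to $w$ identifies $\mathcal N$ with the pullback of $\mathcal N_0$, which is trivial. □

**Proof of Theorem 3.5.** Write $R=(\mathbf s_C,\mathbf q)$, and let $\Pi$ be the orthogonal projection onto $\ker C^T$. We restrict to the open dense set where $\Pi X$ has rank $d$. On $\mathcal H$ we may use $(y,\Pi z)$ as coordinates, and then $\alpha_X=|\Pi z|^2-|\Pi Xy|^2$. This form has $d+r$ positive and $d$ negative squares.

The map $Y\mapsto\{(y,Yy):y\in\mathbb R^d\}$ identifies $R^{-1}(R(X))$ with $\mathcal I(\alpha_X,\beta_X)$. Up to affine changes of coordinates, $\Phi$ is the restriction of $\mathbf q$ to the affine space $\{Y:C^TY=C^TX\}$. Since $\mathbf s_C$ is a linear surjection, $\mathcal DR$ is surjective at $Y$ exactly when $\mathcal D\Phi$ is.

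Suppose that $\mathcal DR$ is not surjective at $X$. The matrix $K$ of Lemma A.1 gives a nonzero $T$-invariant subspace $\operatorname{col}K$ of the graph of $X$. So $T$ has a complex eigenvector $(y,Xy)$, with eigenvalue $t$, say. Pairing it under $\beta_X-t\alpha_X$ with the vectors $(0,w)$, for $w\in\ker C^T$, gives

$$\Pi(M-tI)Xy=0,\qquad y\ne0.\tag{9}$$

The rank of $\Pi(M-tI)$ is $d+r-\dim(\ker(M-tI)\cap\ker C^T)$. It equals $d+r$ off the spectrum of $M$, and by hypothesis it is at least $d$ on the spectrum. For fixed $(t,[y])\in\mathbb C\times\mathbb{CP}^{d-1}$, equation (9) imposes that many independent linear conditions on $X\in\mathbb C^{n\times d}$. All such pairs form a variety of dimension $d$, and those with $t$ in the spectrum form one of dimension $d-1$. The matrices $X$ that admit a solution of (9) therefore lie in a proper algebraic subset. Hence $R$ is a submersion on an open dense subset of $\mathbb R^{n\times d}$.

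The map $R$ is proper, since it determines $\|X\|_F$. Its critical values thus form a closed set, which is nowhere dense by Sard's theorem. Submersions are open maps, so $R(X)$ is a regular value for $X$ in an open dense set.

For these $X$, the fibration theorem gives $\mathcal I(\alpha_X,\beta_X)\cong\mathcal I(\alpha_X,\beta)$ for all $\beta$ near $\beta_X$. Simple pairs are dense, because the discriminant of $\det(\beta-t\alpha_X)$ is a nonzero polynomial in $\beta$. Theorem 3.4 completes the proof. □
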